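# Which Spare Copies Help? Spectra of Approximate Behavior Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the available devices cannot realize a target behavior, one may settle for its optimal approximation, or install more copies of a device. We ask how the two remedies interact: for which $k$ does the $k$-th copy improve the optimal approximation? For deterministic devices we determine exactly which sets of integers arise. They are the finite sets, and the infinite sets whose next element after $n$ is polynomially bounded and computable in time polynomial in $n$. For example, there are a device and a target for which the $k$-th copy helps precisely when $k$ is prime. Still for deterministic devices, we give exact answers when progress is measured by realizable traces (polynomial space) or by dominance of controllers (exponential time), with exponentially bounded gaps in both cases. In this setting it is decidable whether any copy after the $n$-th helps, but undecidable whether copies eventually stop helping. Once one device is nondeterministic, every primitive recursive function is outgrown by the gaps of some instance.

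## 1 Introduction

In behavior composition [1, 4], a controller receives requests from the user of a virtual *target* module and passes each one to a device that is actually installed. A surveillance service, say, may be assembled from the cameras, lights and alarms of a house. Often no controller can honor every request. Yadav and Sardina [18] proposed to offer the user the *optimal approximation* instead. This is the largest fully realizable part of the target, and it is unique up to simulation equivalence. They also compared imperfect controllers by the traces that each realizes. In closing, they mentioned another remedy: extra copies of a device may make the target solvable.

Copies can be worth installing even if the target never becomes solvable, because they can enlarge its optimal approximation. The owner of the house then has some obvious questions. Will the next camera make a difference? If the last ten made none, can the eleventh? Is there a point at which to stop?

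In this paper we study the set of all $k$ for which the $k$-th copy makes a difference, which we call the *spectrum* of the problem. All the modules are finite-state and the copies never communicate, so one might expect spectra to be intervals, or at least eventually periodic. In fact they are characterized by complexity classes. Intuitively, the copies already in use act as the memory of a computation that determines how many more are needed for the next improvement.

The next section recalls the framework. Section 3 defines three spectra, for approximations, traces and controllers, and states our main result, an exact description of each for deterministic devices. Section 4 bounds the runs of useless copies in such systems and settles the decidability of the two stopping questions. Section 5 shows that the bounds fail with a single nondeterministic device. We end with a discussion of related work. All proofs are in the Appendix.

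## 2 The Behavior Composition Framework

We use the framework of [18].

**Behaviors and Systems.** A *behavior* is a finite transition system with an initial state and with transitions labeled by actions. Every state has an outgoing transition, except that we admit the *empty* behavior, which has no transitions, as an approximation. A behavior is *deterministic* if no state has two transitions with the same label. A *system* is a tuple of behaviors, also called devices. One device acts at a time, so the system evolves as their asynchronous product.

**Targets and Controllers.** A *target* $\mathcal T$ is a behavior whose transitions are requested by a user. A *trace* is a finite path of requests from its initial state. A *controller* sees the requests and device states so far, and names a device for the current request. (In [18] it sees only the actions of earlier requests. This is the same for deterministic targets, and all the targets we construct are deterministic.)

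A controller *realizes* a trace if each device it names can perform the requested action, however the devices resolve their nondeterminism. It *dominates* another controller if it realizes every trace that the other does. It is an *exact composition* if it realizes all traces.

**Approximations.** Write $\mathcal X\preceq\mathcal Y$ if $\mathcal Y$ *simulates* $\mathcal X$. This means that some relation contains the pair of initial states and lets $\mathcal Y$ match each transition of $\mathcal X$ by one with the same action, again reaching related states.

A behavior $\mathcal X$ is an *approximation* of $\mathcal T$ on a system if $\mathcal X\preceq\mathcal T$ and $\mathcal X$ has an exact composition on that system. The *optimal* approximation simulates all the others [17, 18].

## 3 Spare Copies and Their Spectra

An *instance* consists of a system $\mathcal S$, a further device $\mathcal B$, and a target $\mathcal T$. It is *deterministic* if $\mathcal B$ and all devices of $\mathcal S$ are. Let $\mathcal S_k$ be $\mathcal S$ together with $k$ copies of $\mathcal B$. We define three sets of positive integers.

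- The *approximation spectrum* $\mathrm{App}$ contains $k$ if some approximation of $\mathcal T$ on $\mathcal S_k$ is not one on $\mathcal S_{k-1}$. In other words, the $k$-th copy strictly improves the optimal approximation.
- The *trace spectrum* $\mathrm{Tr}$ contains $k$ if some trace is realized by a controller on $\mathcal S_k$ but by none on $\mathcal S_{k-1}$.
- The *controller spectrum* $\mathrm{Ctl}$ contains $k$ if some controller on $\mathcal S_k$ is dominated by no controller on $\mathcal S_{k-1}$.

Clearly $\mathrm{Tr}\subseteq\mathrm{Ctl}$.

A useless copy may be followed by a useful one. Suppose the target asks for two rooms to be watched and then for the alarm to be armed, and that the user may quit at any time. Each camera can watch one room. The house's hub can watch any number of rooms, but once it does so it cannot arm the alarm. The first camera is then worthless, and all three spectra are $\{2\}$.

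For a set $K$, let $\mathrm{next}_K(n)$ be its least element greater than $n$. Throughout, $\mathrm{poly}(n)$ means polynomial in the value of $n$, not in its number of digits.

**Theorem 1.** *Every finite set of positive integers is simultaneously the approximation, trace and controller spectrum of a deterministic instance. An infinite set $K$ of positive integers is*

*(a) the approximation spectrum of a deterministic instance iff $\mathrm{next}_K(n)$ is at most $\mathrm{poly}(n)$ and is computable in time $\mathrm{poly}(n)$;*

*(b) the trace spectrum of a deterministic instance iff $\mathrm{next}_K(n)$ is at most $2^{\mathrm{poly}(n)}$ and is computable in space $\mathrm{poly}(n)$;*

*(c) the controller spectrum of a deterministic instance iff $\mathrm{next}_K(n)$ is at most $2^{\mathrm{poly}(n)}$ and is computable in time $2^{\mathrm{poly}(n)}$.*

*In each case the target can be chosen deterministic and $\mathcal S$ can be chosen to have two devices.*

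Thus the squares and the numbers $2^{2^i}$ form approximation spectra. The tower $1,2,4,16,65536,\dots$ is a trace spectrum and a controller spectrum, but is not the approximation spectrum of any deterministic instance.

The difficulty in realizing a set $K$ is to make the copies outside $K$ *entirely* useless. The usual way to make copies compute is to let the user announce a computation and reward the controller for catching a lie. But catching a lie takes copies too, and this creates unwanted improvements at intermediate numbers.

We avoid them by working in stages, each resembling the camera example. After a stage that needed $n$ copies, the user proposes the next element of $K$. A wrong proposal can be refuted with those $n$ copies alone. The three complexity classes reflect what the smaller system knows when it must match the larger one: only the past in (a), the whole trace in (b), and the whole controller in (c).

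Irregular spectra occur even when all devices are identical.

**Corollary 1.** *There are a deterministic device and a deterministic target such that, with no other device present, the $k$-th copy improves the optimal approximation iff $k$ is prime.*

## 4 Deciding When to Stop

The bounds on gaps in Theorem 1 are effective. For approximations, the exponent depends only on the device being copied.

**Theorem 2.** *From a deterministic instance in which $\mathcal B$ has $d$ states, one can compute a constant $c$ such that the following holds for all $n$. If $\mathrm{App}$ has an element greater than $n$, then*
$$\mathrm{next}_{\mathrm{App}}(n)\le c\,(n+1)^{3\cdot d!}.$$
*If $\mathrm{Tr}$ or $\mathrm{Ctl}$ has an element greater than $n$, then its least such element is at most $2^{c(n+1)^d}$.*

A long enough run of useless copies therefore certifies that no further copy will help. However, one cannot tell in advance whether such a run will come.

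**Theorem 3.** *The following hold for each of the three spectra.*

*(i) Given a deterministic instance and $n$, it is decidable whether the spectrum has an element greater than $n$.*

*(ii) The set of deterministic instances with finite spectrum is recursively enumerable but undecidable. It remains undecidable for one fixed choice of $\mathcal S$ and $\mathcal B$.*

## 5 Nondeterministic Systems

Let $F_1(n)=2n$, and let $F_{r+1}(n)=F_r^{\,n}(1)$ be the $n$-th iterate of $F_r$ at $1$. These are the levels of the Ackermann hierarchy. Every primitive recursive function is eventually exceeded by one of them.

**Theorem 4.** *For every $r\ge1$ there is an instance whose three spectra all equal $\{k_1,k_2,\dots\}$, where $k_1=1$ and $k_{i+1}=k_i+F_r(k_i)$. The target and the copied device are deterministic, and $\mathcal S$ consists of one deterministic and one nondeterministic device.*

So no primitive recursive bound on gaps holds for all instances. The reason is that a controller must survive every outcome of a nondeterministic device. Such a device can spot-check a computation far larger than the copies already in use could hold.

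## 6 Discussion

We have determined which patterns of improvement spare copies can produce in deterministic behavior composition. To our knowledge, these sets have not been studied before. Later work on optimal approximations extended their computation to nondeterministic systems [17] and to supervisory control [6], keeping the devices fixed.

The closest work on copies concerns exact solutions. Ragab Hassen, Nourine and Toumani [14] proved that service composition is decidable when the number of instances of each service is unbounded. Courtois and Schmitz [3] analyzed simulation between counter systems and finite systems through alternating vector addition systems. In parameterized verification one looks for a *cutoff*, a number of processes beyond which a fixed reachability question no longer changes its answer [8, 11]. Our spectra instead describe chains that may grow infinitely often. Their name comes from the spectra of first-order sentences, which Jones and Selman [10] characterized by a complexity class.

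Several tools in our proofs are borrowed. Lemma 1 is Rackoff's argument [13], in the alternating form of [3]. Universal sink states, and choices made by delegating an action, appear in the lower bound of Muscholl and Walukiewicz [12]. Theorem 3 follows the pattern of Jančar and Moller's results on comparing Petri nets with finite systems [9]. Theorem 4 combines the forward and backward weak computations presented by Schnoebelen [15] with adversarial spot checks, as used for games of imperfect information [5]. Our contribution is the exact characterization, and in particular the staged construction that suppresses every improvement outside a prescribed set.

We have not characterized the spectra of nondeterministic instances. It would also be interesting to know which patterns arise when several kinds of device can be bought independently.

## A Appendix

### A.1 Upper bounds for deterministic instances

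Number the states of $\mathcal B$ as $1,\dots,d$, with $1$ initial. Since copies are interchangeable, we use *configurations* $(t,s,v)$. Here $t$ is a target state, $s$ is a state of $\mathcal S$, and $v\in\mathbb N^d$ counts the copies in each state.

A *move* for a request $(t,a,t')$ replaces $t$ by $t'$ and does one of two things. Either a device of $\mathcal S$ performs $a$, or a copy takes a transition $i\xrightarrow{a}j$, which requires $v_i\ge1$ and adds $e_j-e_i$ to $v$. Let $P_m$ be the resulting transition system on configurations with $m$ copies, starting at $(t_0,s_0,me_1)$. It has $O((m+1)^d)$ states. A controller on $\mathcal S_m$ amounts to a rule for choosing moves in $P_m$.

Call a configuration *live* if an infinite path starts there. Let $O_m$ be the live part of $P_m$, or the empty behavior if the initial configuration is not live. On a deterministic system, exact compositions correspond to simulations by the asynchronous product [1]. Hence $\mathcal X$ is an approximation on $\mathcal S_m$ iff $\mathcal X\preceq P_m$. As $\mathcal X$ is empty or has no terminal state, this holds iff $\mathcal X\preceq O_m$. So $O_m$ is the optimal approximation, as in [18, Theorem 5].

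**Counter games.** A counter game has $N$ control states, each with finitely many *options*. An option consists of an upward-closed *guard* $G\subseteq\mathbb N^d$ and a finite set of *outcomes* $(\delta,p')$. We require $\delta\in\{-1,0,1\}^d$ and $v+\delta\ge0$ for all $v\in G$.

At position $(p,v)$, Prover picks an option of $p$ whose guard contains $v$. If it has no outcomes, he wins. Otherwise Refuter picks an outcome and play continues at $(p',v+\delta)$. Prover loses if he is stuck or play is infinite.

**Lemma 1.** *Let $\theta\ge1$ bound the entries of the minimal elements of all guards. If Prover wins from $(p,me_1)$ for some $m$, then he does so for some $m\le c_0N^{3(d-1)!}$, where $c_0$ is computable from $d$ and $\theta$.*

*Proof.* Allow entries $\omega$, and let a vector satisfy a guard if it dominates a member of it. Raising entries preserves Prover's wins. Put
$$h_0=N,\qquad h_i=N(h_{i-1}+\theta)^i+h_{i-1}.$$
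We claim that from a winning position with $i$ finite entries, Prover wins within $h_i$ rounds. For $i=0$ there are only $N$ positions.

For $i>0$, call a position *large* if some finite entry is at least $h_{i-1}+\theta$. At a large winning position, replace that entry by $\omega$. By induction Prover then wins within $h_{i-1}$ rounds. The same strategy works without the replacement, because the entry stays at least $\theta$ for that long.

At most $N(h_{i-1}+\theta)^i$ positions with the given $\omega$-entries are not large. From a winning one, Prover can force a win or a large winning position. This is a finite reachability game, so he can do it within that many rounds. The claim follows.

Now $(p,\omega e_1)$ is winning and has $d-1$ finite entries, so $m=h_{d-1}+\theta$ suffices. The degree $g_i$ of $h_i$ in $N$ satisfies $g_0=1$ and $g_i=1+ig_{i-1}$. Hence $g_i=i!\sum_{j\le i}1/j!\le3\cdot i!$. ∎

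**Proof of Theorem 2.** In each of our three senses, "offers no more than" is transitive, and adding copies loses nothing. So the next element of a spectrum after $n$ is the least $m$ such that $\mathcal S_m$ offers more than $\mathcal S_n$. We express this condition by a counter game that does not depend on $m$, started at $me_1$.

*Approximations.* The control states are $(t,s,z)$, with $z$ a state of $O_n$. Each move from $(t,s)$, say with action $a$, gives an option. Its guard requires that the move be enabled and lead to a live configuration. Its outcomes apply the move and replace $z$ by an $a$-successor in $O_n$. This is the simulation game, so Prover wins from the initial position iff $O_m\not\preceq O_n$.

Liveness is upward closed in $v$, and the finitely many guards do not depend on $n$. The minimal markings from which a Petri net has an infinite firing sequence are computable [16]. Treating each pair $(t,s)$ as a place, we can therefore compute $\theta$. Lemma 1 with $N=O((n+1)^d)$ gives the first bound.

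*Controllers.* The control states are $(t,s,Z)$, where $Z$ is a set of configurations of $P_n$ with target state $t$. Initially $Z$ contains only the initial configuration. An option assigns to each $z\in Z$ a request $\rho_z$ leaving $t$, and selects one move from $(t,s)$ for each request assigned. Its guard requires these moves to be enabled.

There is one outcome for each assigned request $\rho$. It applies the selected move and replaces $Z$ by the set of all $\rho$-successors of those $z$ with $\rho_z=\rho$. In particular, Prover wins at once iff $Z=\emptyset$.

Let $Y$ be a prefix-closed set of request sequences. Say that $z$ *misses $Y$ within $h+1$ steps* if, for some request $\rho\in Y$, every $\rho$-successor of $z$ misses $\{w:\rho w\in Y\}$ within $h$ steps. Nothing is missed within $0$ steps. Since $P_n$ is finitely branching, some controller realizes all of $Y$ from $z$ iff $z$ misses $Y$ within no bound.

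We claim that Prover wins from $((t,s,Z),v)$ within $h+1$ rounds iff some controller started at $(t,s,v)$ has a trace set that every $z\in Z$ misses within $h$ steps. For $h=0$ both sides say that $Z=\emptyset$. For the induction step, a controller yields an option: take the witnessing requests $\rho_z$ and the controller's moves for them. Conversely, a winning option yields a controller: answer each assigned request by the selected move, and continue with the controller given by induction.

So Prover wins from the initial position iff some controller on $\mathcal S_m$ is dominated by none on $\mathcal S_n$.

*Traces.* Use the same game, allowing only constant assignments $z\mapsto\rho_z$. Then $Z$ is the set of configurations of $P_n$ reachable on the trace so far. Prover wins iff some trace is realizable on $\mathcal S_m$ and not on $\mathcal S_n$.

In the last two games $\theta=1$ and $N=2^{O((n+1)^d)}$, which gives the second bound. ∎

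**Proof of Theorem 1, necessity.** Theorem 2 bounds $\mathrm{next}_K(n)$. To compute it, solve the appropriate game for each $m$ up to the bound. Moves preserve the sum of $v$, so at most $N(m+1)^d$ positions are reachable. The game thus has size $\mathrm{poly}(n)$ in case (a) and $2^{\mathrm{poly}(n)}$ in case (c), and reachability games are solvable in time polynomial in their size.

In case (b) Refuter has no choices, and a position takes $\mathrm{poly}(n)$ bits. Savitch's theorem gives polynomial space. ∎

### A.2 Constructing an instance with a given spectrum

**The devices.** Fix finite sets of *registers* (including $\mathit{new}$ and $\mathit{pool}$), *marks* and *tape symbols*. A state $\top$ always has a loop for every action. A controller that brings a device to $\top$ has *escaped*, since it can serve all later requests.

The copied device is the *worker*. Apart from $\top$, its state has two independent components. The first is $\mathit{off}$ (initially) or a register. The second is $\mathit{free}$ (initially) or a mark. Its transitions are as follows.

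- On the first component, $\mathsf{hire}$ takes $\mathit{off}$ to $\mathit{new}$, and $\mathsf{move}_{ij}$ takes register $i$ to register $j$.
- A worker in register $i$ goes to $\top$ on $\mathsf{zero}_i$.
- On the second component, $\mathsf{offer}_l$ takes $\mathit{free}$ to mark $l$, and $\mathsf{check}_l$ takes $l$ to $\mathit{free}$.

The system $\mathcal S$ consists of a *helper* and a *clerk*. The helper has one state, with loops for $\mathsf{ask}$, $\mathsf{quit}$ and every $\mathsf{zero}_i$.

Apart from $\top$, a state of the clerk consists of a flag $f\in\{0,1\}$ and one of the modes
$$\mathit{ok},\quad \mathit{lazy},\quad \mathit{rec}_\gamma,\quad \mathit{old}_\gamma,\quad \mathit{due}_\gamma,\quad \mathit{chk},$$
where $\gamma$ is a tape symbol. The clerk starts in $\mathit{ok}$ with $f=0$ and has the actions below, where $\beta\in\{0,1\}$. Unless the table says otherwise, a listed action is accepted and the mode is kept. Every row but the first clears the flag.

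| Action | Effect |
|---|---|
| $\mathsf{ask}$, $\mathsf{offer}_l$ | sets $f=1$ |
| $\mathsf{hire}$ | $\mathit{ok}\to\mathit{lazy}$ |
| $\mathsf{seal}$ | refused outside $\mathit{ok}$ |
| $\mathsf{pick}_\beta$ | refused in $\mathit{ok}$ if $f\ne\beta$ |
| $\mathsf{side}_\beta$ | leads to $\top$ if the mode is not $\mathit{ok}$ and $f\ne\beta$ |
| $\mathsf{write}_\gamma$ | $\mathit{lazy}\to\mathit{rec}_\gamma$ if $f=1$ |
| $\mathsf{tick}$ | refused outside the $\mathit{rec}$ modes if $f=0$ |
| $\mathsf{sweep}$ | $\mathit{old}_\gamma\to\mathit{due}_\gamma$; refused in the $\mathit{due}$ modes |
| $\mathsf{read}_\gamma$ | $\mathit{due}_{\gamma'}\to\mathit{chk}$ if $f=1$ and $\gamma'\ne\gamma$ |
| $\mathsf{check}_l$ | refused in $\mathit{chk}$ |
| $\mathsf{end}$ | $\mathit{rec}_\gamma\to\mathit{old}_\gamma$ and $\mathit{chk}\to\top$ |

All three devices are deterministic. The controller chooses the flag by giving $\mathsf{ask}$ to the clerk or to the helper. The clerk never returns to an earlier mode.

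**Register programs.** Our targets are control graphs of programs. Every state also has a $\mathsf{quit}$ transition to a sink with a $\mathsf{quit}$ loop. All configurations are therefore live, and $O_k=P_k$.

The instruction "move a unit from $i$ to $j$, or branch if $i$ is empty" is a state with the requests $\mathsf{move}_{ij}$ and $\mathsf{zero}_i$. A trace determines the contents of the registers, each $\mathsf{hire}$ adding a unit to $\mathit{new}$.

Our programs access $\mathit{new}$ only when a $\mathsf{seal}$ has followed the last $\mathsf{hire}$. A hire given to the clerk blocks every later seal. Consequently, until an escape, the number of workers in a register equals its content whenever it is accessed. This has three consequences:

- A *false zero*, that is, $\mathsf{zero}_i$ with $i$ nonempty, allows an escape.
- A true zero does not allow one.
- A move from an empty register cannot be served.

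Call a trace *regular* if it has no $\mathsf{quit}$, no false zero and no move from an empty register.

With $n$ units in the pool, a program can maintain any fixed number of variables with values up to $n^e$, for any fixed $e$, provided that $n$ is at least a constant $n_0$. To see this, give each variable $E=2e+1$ registers for its digits. Let $R\ge E$ be the number of auxiliary registers, including scratch registers and one that holds the base $b=\lfloor n/R\rfloor$. Choose $n_0$ so that $b^2\ge n\ge2$ for all $n\ge n_0$. Then $b^E>n^e$.

The program finds $b$ and $n\bmod R$ by counting off the pool in groups of $R$, keeping one unit from each full group and then returning the rest. Thereafter each auxiliary register holds at most $b$ units, so the pool suffices. Variables can be incremented, decremented and tested digit by digit, and $n$ can be loaded into one. In particular, the program can simulate a tape of length $O(\log n)$ in the usual way [7].

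**The machine.** Let $K$ be infinite and satisfy (a), (b) or (c). We use an alternating machine $M$ with binary choices and input $1^n$.

In its *guessing phase*, $M$ sets $j=1$ and existentially chooses how often to increment $j$, up to the assumed bound on $\mathrm{next}_K(n)$. In its *checking phase*, it decides whether $n+j=\mathrm{next}_K(n)$. Alternating logarithmic space equals P, and alternating polynomial space equals EXPTIME [2]. So we may take $M$ to use

- logarithmic space in case (a);
- polynomial space and no universal choices in case (b);
- polynomial space in case (c).

**The target.** Let $k_1<k_2<\cdots$ enumerate $K$, and put $k_0=0$. A *prologue* requests $\mathsf{hire}^{\,k_i-k_{i-1}}\,\mathsf{seal}$ for $i=1,2,\dots$, up to the first $k_i\ge n_0$. The target then repeats the following *stage*.

1. Move all units to the pool. Let $n$ be their number.
2. Request $\mathsf{hire}$. Run $M$ on $1^n$, requesting another $\mathsf{hire}$ for each increment of $j$.
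3. If $M$ accepts, request $\mathsf{seal}$. If it rejects, offer only $\mathsf{quit}$.

For finite $K$, the target is just a prologue listing all of $K$.

An existential choice is $\mathsf{ask}$ followed by $\mathsf{pick}_0$ or $\mathsf{pick}_1$. A universal choice is $\mathsf{ask}$ followed by $\mathsf{side}_0$ or $\mathsf{side}_1$. In case (a), the tape is held in variables.

In cases (b) and (c), the head positions are held in variables, but the tape contents are supplied by the user. The work tape has $n^e$ cells, and leaving it counts as rejection. The cell with base-$b$ digits $z_1,\dots,z_E$ has the *address*
$$\alpha=(z_1,\ b-1-z_1,\ \dots,\ z_E,\ b-1-z_E).$$
All addresses have the same sum $E(b-1)<n$, so distinct addresses are incomparable. The marks are $1,\dots,2E$.

Each step of $M$ is a *sweep*, which requests $\mathsf{sweep}$ and then visits every cell. At a cell with address $\alpha$, the user names a symbol $\gamma$ by a fixed number of existential choices. The target then requests a *read block* and a *write block*:
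$$\mathsf{ask}\ \ \mathsf{read}_\gamma\ \prod_l \mathsf{check}_l^{\,\alpha_l}\ \ \mathsf{end},
\qquad\qquad
\mathsf{ask}\ \ \mathsf{write}_{\gamma'}\ \prod_l(\mathsf{offer}_l\ \mathsf{tick})^{\alpha_l}\ \ \mathsf{end}.$$
Register instructions count the repetitions, but never separate an $\mathsf{ask}$ or an offer from the request displayed after it. We take $\gamma'=\gamma$ except under the head, where $M$'s step is taken between the two blocks. Hires occur outside sweeps. The first sweep of a stage only writes the blank tape.

A read is *false* if its symbol differs from the one written to that cell in the preceding sweep.

### A.3 Correctness of the construction

**Lemma 2.** *Consider a stage that starts with $n$ units, along a regular trace and before any escape.*

*(i) At most $n$ workers are marked at any time.*

*(ii) An escape from mode $\mathit{chk}$ is possible only at the end of a false read.*

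*(iii) Suppose a read is false and the clerk is in $\mathit{lazy}$ before the preceding write to that cell. Then a controller can serve the intervening requests and escape by the end of that read.*

*Proof.* An offer given to a worker leaves $f=0$, so the next tick is refused unless the clerk is in a $\mathit{rec}$ mode. The clerk is in such a mode during at most one write block. Thus the marks are bounded by that block's address, apart from possibly one mark made just before a refused tick. This gives (i).

Mode $\mathit{chk}$ can be entered only in the sweep after that write, and only at a read of a different symbol. Every check in that read must be served by a marked worker. So the address read is at most the address written in every coordinate. The two addresses are then equal, which gives (ii).

For (iii), set the flag at that write and that read, and at no other write or read. Give the offers of that write and the checks of that read to workers, of which there are at least $n$. Give all other offers and checks to the clerk. No seal and exactly one $\mathsf{sweep}$ lie between the two blocks, so nothing is refused. ∎

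**Lemma 3.** *If $k\in K$, then $k\in\mathrm{Ctl}\cap\mathrm{App}$. If the target has no universal choices, then also $k\in\mathrm{Tr}$.*

*Proof.* Let $C$ be the following controller on $\mathcal S_k$. It gives hires and moves to workers, zeros to the helper, and offers and checks to the clerk. Before each pick, it sets the flag so as to guess $j=\mathrm{next}_K(n)-n$, name the true tape symbols, and follow an accepting strategy of $M$.

Let $C'$ be any controller on $\mathcal S_{k-1}$. Build a regular trace by following the flag of $C$ at picks and the flag of $C'$ at sides. (If $C'$ has already failed, choose sides arbitrarily.) The clerk of $C$ stays in $\mathit{ok}$, and $C$ realizes this trace through the seal that follows the $k$-th hire.

The trace has no false zero, no false read, and no side that disagrees with the flag of $C'$. By Lemma 2(ii), $C'$ cannot escape. It has only $k-1$ workers, so it must give some hire to the clerk and then fails the next seal. Hence $k\in\mathrm{Ctl}$.

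Without universal choices the trace does not depend on $C'$, so $k\in\mathrm{Tr}$. Finally, since the target is deterministic, a simulation of $P_k$ by $P_{k-1}$ would turn $C$ into a controller on $\mathcal S_{k-1}$ that dominates it. So $k\in\mathrm{App}$. ∎

**Lemma 4.** *If $k\notin K$, then $k\notin\mathrm{Ctl}$. In case (a), and for finite $K$, also $k\notin\mathrm{App}$.*

*Proof.* Given a controller $C$ on $\mathcal S_k$, we build a dominating controller $C'$ on $\mathcal S_{k-1}$. It serves $\mathsf{quit}$ by the helper and escapes at the first false zero, so we need only treat regular traces.

*Shadowing.* Until $C$ hires its $k$-th worker, $C'$ repeats the delegations of $C$, using a suitable worker whenever $C$ uses one. This is possible because the two components of a worker are independent, the registers agree, and at most $n\le k-1$ workers are marked by Lemma 2(i). If $C$ escapes, so does $C'$.

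When $C$ hires its $k$-th worker, $C'$ gives that hire to the clerk. There are two cases.

1. *The clerks had already left $\mathit{ok}$.* They remain in the same state. The systems differ only in $\mathit{new}$, which is not accessed before a seal, and neither can serve a seal without escaping. So $C'$ can go on repeating $C$.

2. *The clerks were in $\mathit{ok}$.* Now only the clerk of $C'$ is in $\mathit{lazy}$. While this lasts, $C'$ gives offers and checks to the clerk and leaves the flag clear at writes. It thereby serves every regular request that $C$ serves, except a seal. If another hire comes, both controllers must give it to the clerk. The clerks then agree, no worker is marked, and case 1 applies.

In the prologue another hire always comes before the next seal, since $k\notin K$. So shadowing can fail only if $C$ completes a guessing phase in mode $\mathit{ok}$ with exactly $k$ hires made in total. Call such a stage *critical*.

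If no read in a critical stage has been false, its checking phase starts with $n+j=k\ne\mathrm{next}_K(n)$. The universal player of $M$ then has a strategy $\tau$ that prevents acceptance.

*Case (a), and finite $K$.* There are no reads. Let $C'$ shadow $C$, and in the checking phase of a critical stage set its flag before each side as $\tau$ prescribes. If the user chooses the other side, $C'$ escapes. Otherwise the seal is never requested.

These rules use only the past and current moves of $C$. They are therefore a winning strategy in the simulation game. Hence $P_k\preceq P_{k-1}$, and $k$ belongs to neither $\mathrm{App}$ nor $\mathrm{Ctl}$.

*Cases (b) and (c).* Here $C'$ uses its knowledge of all of $C$. In mode $\mathit{ok}$, the flag permits only one pick. So while its clerk is in $\mathit{ok}$, $C$ serves at most one regular request at each point, except at sides. There are no sides in the guessing phase. Whether a stage will be critical is therefore determined by $C$ and the trace up to the start of that stage. If it will not be, $C'$ shadows $C$.

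Suppose it will be. The checking phase has no hires, so the clerk of $C$ stays in $\mathit{ok}$ throughout the stage. Follow the regular path that $C$ serves, choosing sides by $\tau$, and stop at the end of the first false read if there is one. Call this finite or infinite path $u$. It contains no seal, since $M$ does not accept while the reads are true.

Let $C'$ give all hires of this stage to the clerk, which is then in $\mathit{lazy}$ before the first sweep. It sets its flag at sides to agree with $u$. If $u$ ends with a complete false read, $C'$ applies Lemma 2(iii) to it. Elsewhere it serves $u$ as in case 2 above.

A regular continuation that $C$ realizes now does one of three things. It stays within $u$, and $C'$ serves it. It leaves $u$ at a side, and $C'$ escapes. Or it passes the false read that ends $u$, and again $C'$ escapes. Thus $C'$ dominates $C$. ∎

**Proof of Theorem 1, sufficiency.** Combine Lemmas 3 and 4 with $\mathrm{Tr}\subseteq\mathrm{Ctl}$. We get $\mathrm{App}=K$ in case (a), $\mathrm{Tr}=K$ in case (b), and $\mathrm{Ctl}=K$ in case (c). For finite $K$ we get all three. ∎

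**Proof of Corollary 1.** By Bertrand's postulate and trial division, $K=\{p-2: p\text{ an odd prime}\}$ satisfies (a). Take the instance constructed for $K$ and merge its three devices into one, starting in the worker's initial state. From there, a fresh action $a_1$ leads to the clerk's initial state and a fresh action $a_2$ leads to the helper's. Prefix the target with $a_1a_2$, with no $\mathsf{quit}$ at the two new states.

With fewer than two copies, only the empty approximation exists. With $k\ge2$ copies, the optimal approximation is $a_1a_2$ followed by $O_{k-2}$. The spectrum is therefore $\{2\}\cup(K+2)$, the set of primes. ∎

### A.4 Proofs of Theorems 3 and 4

Both proofs use the following observation.

**Lemma 5.** *Suppose the target is deterministic and has the $\mathsf{quit}$ transitions above, and $\mathcal S$ contains the helper. If, for every $k$, one controller on $\mathcal S_k$ realizes all traces realizable on $\mathcal S_k$, then the three spectra coincide.*

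*Proof.* Clearly $\mathrm{Ctl}=\mathrm{Tr}$. The approximations on $\mathcal S_k$ are exactly the behaviors all of whose action sequences are realizable traces of the target, because the given controller serves any such behavior. Every realizable trace, followed by a $\mathsf{quit}$ loop, is one of them. So $\mathrm{App}=\mathrm{Tr}$. ∎

**Proof of Theorem 3.** For (i), solve the game of Section A.1 with $m$ equal to the bound of Theorem 2. Trying $n=0,1,2,\dots$ then shows that finiteness is recursively enumerable.

For undecidability, use the devices of Section A.2 with two registers besides $\mathit{new}$ and $\mathit{pool}$, and no marks or tape symbols. Let the target run a given deterministic two-counter machine from empty counters, moving units between the pool and those two registers. Before each instruction it requests $\mathsf{hire}\ \mathsf{seal}$ and moves the new unit to the pool.

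A trace is realizable on $\mathcal S_k$ iff, before its first false zero, it has no move from an empty register and no seal preceded by more than $k$ hires. One controller realizes all these traces: it hires workers while it has any, then uses the clerk, and escapes when it can. By Lemma 5, each spectrum contains $k$ iff the machine executes at least $k$ instructions. So it is finite iff the machine halts. ∎

**Proof of Theorem 4.** We first describe programs over *counters* $x_0,\dots,x_r$, which are distinct from the registers. The instructions are $\mathrm{inc}$, $\mathrm{dec}$ and $\mathrm{reset}$, and a starred block is repeated as often as the user chooses. A run is *legal* if it never decrements a counter at zero. Define

$$
\begin{aligned}
x\Rightarrow y:&\quad \mathrm{reset}\ y;\ (\mathrm{dec}\ x;\ \mathrm{inc}\ y)^*;\ \mathrm{reset}\ x\\
\mathrm{Up}_1:&\quad \mathrm{reset}\ x_0;\ (\mathrm{dec}\ x_1;\ \mathrm{inc}\ x_0;\ \mathrm{inc}\ x_0)^*;\ x_0\Rightarrow x_1\\
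\mathrm{Down}_1:&\quad \mathrm{reset}\ x_0;\ (\mathrm{dec}\ x_1;\ \mathrm{dec}\ x_1;\ \mathrm{inc}\ x_0)^*;\ x_0\Rightarrow x_1\\
\mathrm{Up}_{i+1}:&\quad \mathrm{reset}\ x_i;\ \mathrm{inc}\ x_i;\ (\mathrm{dec}\ x_{i+1};\ \mathrm{Up}_i)^*;\ x_i\Rightarrow x_{i+1}\\
\mathrm{Down}_{i+1}:&\quad x_{i+1}\Rightarrow x_i;\ (\mathrm{Down}_i;\ \mathrm{inc}\ x_{i+1})^*;\ \mathrm{dec}\ x_i .
\end{aligned}
$$

Consider a complete legal run that takes $x_i$ from $m$ to $m'$.

- For $\mathrm{Up}_i$ we have $m'\le F_i(m)$, and no increment takes a counter above $F_i(m)$. Equality $m'=F_i(m)$ is attainable.
- For $\mathrm{Down}_i$ we have $F_i(m')\le m$, and no increment takes a counter above $m$. Equality $F_i(m')=m$ is attainable when $m$ is a value of $F_i$.

These facts are immediate for $i=1$. For the induction step, note that each $F_i$ is strictly increasing and $F_i(y)\ge y$. The loop of $\mathrm{Up}_{i+1}$ runs $q\le m$ times and leaves $x_i\le F_i^{\,q}(1)$. The loop of $\mathrm{Down}_{i+1}$ runs $m'$ times and must leave $x_i\ge1$, so $F_i^{\,m'}(1)\le m$. The bounds on increments follow from those for the inner calls, and exact transfers and inner calls give the equalities.

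*The target.* After a prologue $\mathsf{hire}\ \mathsf{seal}$, each stage moves all $n$ units to the pool, resets all counters, and executes
$$(\mathrm{inc}\ x_r)^n;\ \mathrm{Up}_r;\ \mathrm{reset}\ x_0;\ (\mathrm{dec}\ x_r;\ \mathrm{inc}\ x_0;\ \mathsf{hire})^*;\ x_0\Rightarrow x_r;\ \mathrm{Down}_r;\ (\mathrm{dec}\ x_r)^n;\ \mathsf{seal}.$$
Register instructions count the two $n$-fold repetitions.

If a complete legal stage has $j$ hires, then $j\le F_r(n)$ by the first fact and $F_r(n)\le j$ by the second. So it has exactly $F_r(n)$ hires, and after the initial resets no counter exceeds $F_r(n)$. Such a stage exists.

The marks are now the counters. The target requests $\mathrm{inc}\ x$ as $\mathsf{offer}_x\,\mathsf{tick}$, $\mathrm{dec}\ x$ as $\mathsf{check}_x$, and a reset as $\mathsf{reset}_x$. Loop choices are $\mathsf{pick}_0$ and $\mathsf{pick}_1$.

*The devices.* Keep the worker and the helper. The new clerk has modes $\mathit{ok}$ (initial), $\mathit{lazy}$ and $\mathit{audit}_x$ for each counter $x$. Its flag is set by offers and cleared by ticks. It accepts offers, ticks, checks, resets, picks, hires and seals without changing mode, except as follows.

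- $\mathsf{hire}$ leads from every mode to $\mathit{lazy}$.
- $\mathsf{tick}$ is refused in $\mathit{ok}$ if the flag is clear.
- $\mathsf{reset}_x$ leads from $\mathit{ok}$ nondeterministically to $\mathit{ok}$ or $\mathit{audit}_x$, and from $\mathit{audit}_x$ to $\top$.
- $\mathsf{check}_x$ leads from $\mathit{audit}_x$ to $\mathit{lazy}$.
- $\mathsf{seal}$ is refused in $\mathit{lazy}$ and leads from every audit mode to $\top$.

The facts about registers from Section A.2 still hold.

*The realizable traces.* Let $L_k$ be the set of traces in which, before the first false zero, there is no move from an empty register, and every seal is preceded by at most $k$ hires and by no illegal decrement.

One controller on $\mathcal S_k$ realizes all of $L_k$. It escapes when it can and hires workers while it has any. In mode $\mathit{audit}_x$ it gives $\mathsf{offer}_x$ and $\mathsf{check}_x$ to workers whenever possible. It gives moves to workers, true zeros and $\mathsf{quit}$ to the helper, and everything else to the clerk.

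Only a seal could be refused. But before an escape, a seal in a trace of $L_k$ ends a complete legal stage with $F_r(n)\le k$. So there are enough workers for all hires, and during an audit of $x$ the number of workers marked $x$ equals the value of $x$. The clerk therefore has not entered $\mathit{lazy}$.

Conversely, take a trace outside $L_k$ and its first violation. If this is a move from an empty register, or a seal after more than $k$ hires, let the clerk never begin an audit. No escape is then possible, and every controller fails.

Otherwise it is a seal that follows an illegal decrement. Let the first illegal decrement be of $x$. If the clerk is still in $\mathit{ok}$, let it stay there until the last $\mathsf{reset}_x$ before that decrement, and then enter $\mathit{audit}_x$. No worker is marked at this point, because an offer given to a worker in mode $\mathit{ok}$ causes a refused tick.

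Up to the illegal decrement, the requests $\mathsf{check}_x$ then outnumber the requests $\mathsf{offer}_x$, and no $\mathsf{reset}_x$ or seal occurs. One of those checks must go to the clerk. So the clerk is in $\mathit{lazy}$ before it can reach $\top$, and it refuses the seal.

Hence $L_k$ is exactly the set of traces realizable on $\mathcal S_k$. Finally, $L_k\ne L_{k-1}$ iff some regular trace without illegal decrements reaches a seal after exactly $k$ hires. This happens iff $k$ is one of the numbers $k_i$ in the theorem. Lemma 5 completes the proof. ∎
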